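# A Short Analysis of Two Interior-Point Algorithms for Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Herzel and Todd analyzed a path-following method and a potential-reduction method for linear optimization over an affine section of a convex set that carries a strongly self-concordant barrier with positive definite Hessian. We give a short proof of their two convergence theorems, with explicit iteration counts, for the same algorithms, constants and centered starting points. The proof starts from the definition of the barrier. Its main step is a differential inequality in one variable, which bounds the duality gap at a nearly central point without constructing an exactly central one.

## 1 Introduction

Our purpose is to give short and complete proofs of the main results of Herzel and Todd [7], their Theorems 8.1 and 9.2. The problem is to minimize $c^Tx$ subject to $Ax=b$ and $x\in C$. Here $A$ has full row rank, and $C$ is the closure of the domain of a strongly self-concordant barrier $f$ with positive definite Hessian and parameter $K^2$. Given a suitably centered starting point, the path-following method reduces a bound on the error by the factor $e^{-M}$ in $\lceil 12KM\rceil$ iterations. The potential-reduction method, which also needs an initial lower bound on the optimal value, does so in $O(K^2M)$ iterations for $M\ge1$.

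Both theorems depend on a bound for the duality gap at a point near the central trajectory. In [7] this bound is reached through the conjugate of $f$, a quoted theorem on its self-concordance, two existence results for minimizers, and a perturbation argument. The textbook route (Nesterov [9], Section 4.2; see also [10, 12] and, for a recent exposition, [3]) is shorter, but it too passes through an exact minimizer. One shows that the central point exists, bounds the gap there, estimates its distance from the current point, and transfers the bound. Papp and Varga [11] avoid this detour for cones with logarithmically homogeneous barriers, where the gap is given by an identity. That identity is not available for a general $f$.

We replace the detour by one observation. If $\varphi$ is the restriction of $f$ to a line and $0\le\beta<1$, then $\psi:=\varphi'+\beta\sqrt{\varphi''}$ satisfies

$$\psi'\ \ge\ \frac{1-\beta}{(K+\beta)^2}\,\psi^2 .$$

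A function obeying this inequality on $[0,1]$ cannot be large at $0$, and $\psi(0)$ is just the quantity that controls the gap. The case $\beta=0$ is the classical argument for exactly central points ([10], Section 2.3; [7], Proposition 3.2, where it is credited to Renegar). Thus nearly central points now cost no more than central ones. We use no conjugate barrier, no existence theorem for minimizers, and no estimate of the distance to the trajectory.

We have not found this use of $\psi$ in the literature. The closest result we know is an outer approximation of the domain due to Hildebrand ([8], Lemma 3.6). It has a similar form, but is derived by optimal control under the different hypothesis of projective self-concordance. Our gain is in simplicity: the textbook route gives the sharper constant $K^2+\beta(K+\beta)/(1-\beta)$, whereas ours is $(K+\beta)^2/(1-\beta)$. The latter suffices for the bounds of [7].

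Section 2 proves the standard local estimates that we need, including the inequality for mixed third derivatives that is often quoted without proof. Section 3 contains the new argument. Section 4 states the problem and its dual, and Section 5 bounds the duality gap.

Sections 6 and 7 treat the two algorithms, which go back to the linear programming methods of [5, 13] and [4, 6] respectively. The calculations there follow those of [7]. No result of the cited works is used in any proof.

## 2 Self-Concordant Functions: Local Estimates

Let $\mathcal D\subseteq\mathbb R^n$, $n\ge1$, be nonempty, open and convex. Let $f:\mathcal D\to\mathbb R$ be a $C^3$ function with gradient $g_x$ and positive definite Hessian $H_x$. We write

$$\langle u,v\rangle_x:=u^TH_xv,\qquad \|u\|_x:=\langle u,u\rangle_x^{1/2},\qquad \|v\|_x^*:=(v^TH_x^{-1}v)^{1/2}=\max_{\|u\|_x\le1}v^Tu .$$

**Definition 2.1** *Such a function belongs to $\mathcal S_1$ if its sublevel sets are closed in $\mathbb R^n$ and*

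$$|\nabla^3f(x)[u,u,u]|\le2\|u\|_x^3\qquad(x\in\mathcal D,\ u\in\mathbb R^n).\tag{2.1}$$

The first lemma is a case of a theorem of Banach [1]. The bisection idea in its proof is classical; cf. [2].

**Lemma 2.1** *If $f\in\mathcal S_1$, then $|\nabla^3f(x)[h,u,u]|\le2\|h\|_x\|u\|_x^2$ for all $x\in\mathcal D$ and $h,u\in\mathbb R^n$.*

**Proof.** Put $T:=\nabla^3f(x)$ and drop the subscript $x$. Let $B$ be the maximum of $T[h,u,u]$ over unit vectors $h,u$, so that $|T[h,u,u]|\le B\|h\|\|u\|^2$ in general. By compactness, choose a maximizing pair $(h,u)$ with $\langle h,u\rangle$ as large as possible. If $h=\pm u$, then $B\le2$ by (2.1) and we are done.

Otherwise $v:=(h+u)/2$ and $w:=(h-u)/2$ are nonzero and orthogonal, with $\|v\|^2+\|w\|^2=1$. By the symmetry of $T$,

$$B=T[u,v+w,v-w]=T[u,v,v]-T[u,w,w]\le T[u,v,v]+B\|w\|^2 .$$

So $T[u,v,v]\ge B\|v\|^2$, and $(u,v/\|v\|)$ is also a maximizing pair. Its inner product is $\|v\|>\|v\|^2-\|w\|^2=\langle h,u\rangle$, a contradiction. $\square$

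From now on we work along rays. Given $x\in\mathcal D$ and $u\ne0$, let $[0,\tau)$ be the set of $t\ge0$ with $x+tu\in\mathcal D$, and put

$$p(t):=g_{x+tu}^Tu,\qquad r(t):=\|u\|_{x+tu}>0 .$$

Since $2rr'=\nabla^3f(x+tu)[u,u,u]$, we have

$$p'=r^2,\qquad |r'|\le r^2 .\tag{2.2}$$

Moreover,

$$\text{if }\tau<\infty,\text{ then }r\text{ is unbounded on }[0,\tau).\tag{2.3}$$

Indeed, otherwise $p$, and then $f(x+tu)$, would be bounded on $[0,\tau)$. The closedness of the sublevel sets would then put $x+\tau u$ in $\mathcal D$.

The following estimates belong to the basic theory of Nesterov and Nemirovsky [10]. We obtain both from the scalar Taylor formula.

**Proposition 2.1** *Let $f\in\mathcal S_1$, $x\in\mathcal D$ and $\rho:=\|u\|_x<1$. Then $x+u\in\mathcal D$, and*

$$f(x+u)\le f(x)+g_x^Tu+\omega(\rho),\qquad\text{where }\omega(\rho):=-\rho-\log(1-\rho),\tag{2.4}$$

$$\|g_{x+u}-g_x-H_xu\|^*_{x+u}\le\frac{\rho^2}{(1-\rho)^2}.\tag{2.5}$$

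**Proof.** Assume $u\neq0$. By (2.2), $(1/r)'\ge-1$, so $r(t)\le\rho/(1-t\rho)$ for $t\in[0,1]\cap[0,\tau)$. Hence $\tau>1$ by (2.3), and

$$f(x+u)-f(x)-g_x^Tu=\int_0^1(1-t)\,r(t)^2\,dt\le\int_0^1\frac{(1-t)\rho^2}{(1-t\rho)^2}\,dt=\omega(\rho).$$

Now fix $v\ne0$ and let $N(t):=\|v\|_{x+tu}$. By Lemma 2.1, $N'/N\ge-r\ge-\rho/(1-t\rho)$, so $N(t)/(1-t\rho)$ is nondecreasing on $[0,1]$. Therefore

$$r(t)^2N(t)\le\frac{\rho^2}{1-t\rho}\cdot\frac{N(t)}{1-t\rho}\le\frac{\rho^2N(1)}{(1-\rho)^2}.$$

Taylor's formula for $t\mapsto g_{x+tu}^Tv$ and Lemma 2.1 give

$$(g_{x+u}-g_x-H_xu)^Tv=\int_0^1(1-t)\,\nabla^3f(x+tu)[v,u,u]\,dt\le\int_0^12(1-t)\,r^2N\,dt\le\frac{\rho^2\,\|v\|_{x+u}}{(1-\rho)^2}.$$

As $v$ is arbitrary, this is (2.5). $\square$

## 3 Self-Concordant Barriers: a Global Estimate

**Definition 3.1** *For $K>0$, a function $f\in\mathcal S_1$ belongs to $\mathcal S_1(K)$ if $\|g_x\|_x^*\le K$ for all $x\in\mathcal D$.*

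In the rest of the paper $f\in\mathcal S_1(K)$, and $C$ is the closure of $\mathcal D$. Along every ray we then have $|p|\le Kr$.

**Theorem 3.1** *If $x\in\mathcal D$, $w\in C$ and $0\le\beta<1$, then*

$$g_x^T(w-x)+\beta\|w-x\|_x\ \le\ L:=\frac{(K+\beta)^2}{1-\beta}.$$

**Proof.** By continuity we may assume $w\in\mathcal D$ and $u:=w-x\ne0$. Put $\psi:=p+\beta r$ on $[0,1]$. We must show that $\psi(0)\le L$, so we may also assume $\psi(0)>0$. From (2.2) and $|\psi|\le(K+\beta)r$ we get

$$\psi'\ge(1-\beta)r^2\ge\psi^2/L .$$

Thus $\psi$ stays positive and $(1/\psi)'\le-1/L$. It follows that $0<1/\psi(1)\le1/\psi(0)-1/L$, that is, $\psi(0)<L$. $\square$

The next fact is well known. We use it only to put the constants in the form given in [7].

**Corollary 3.1** $K\ge1$.

**Proof.** Suppose $K<1$ and take $\beta\in(K,1)$. Theorem 3.1 gives $(\beta-K)\|w-x\|_x\le L$ for all $w\in C$, so $\tau<\infty$ on any ray. But $r-p$ is nonincreasing by (2.2), and $(1-K)r\le r-p$. Hence $r$ is bounded, contrary to (2.3). $\square$

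## 4 The Convex Programming Problem

Let $A$ have full row rank, and suppose that $\mathcal A^\circ:=\{x\in\mathcal D:Ax=b\}$ is nonempty. With $\delta^*(v):=\sup_{w\in C}v^Tw$, the problem and its dual are

$$(P)\qquad z^*:=\inf\{c^Tx:\ Ax=b,\ x\in C\},$$

$$(D)\qquad \sup\{b^Ty-\delta^*(-s):\ A^Ty+s=c\}.$$

We do not need the assumption, made in [7], that the optimal set of $(P)$ is nonempty and bounded. A pair $(y,s)$ is *dual feasible* if $A^Ty+s=c$ and $\delta^*(-s)<\infty$.

If $x\in\mathcal A^\circ$ and $A^Ty+s=c$, the difference of the two objective values is the *duality gap*

$$\operatorname{gap}(x,s):=x^Ts+\delta^*(-s)=\sup_{w\in C}s^T(x-w).$$

Since $c^T(x-w)=s^T(x-w)$ whenever $Aw=b$, we have

$$c^Tx-z^*\le\operatorname{gap}(x,s).\tag{4.1}$$

## 5 Points Near the Central Trajectory

For $x\in\mathcal A^\circ$ and $\mu>0$, the *Newton system* is

$$Ad=0,\qquad A^Ty+s=c,\qquad s/\mu+g_x+H_xd=0.\tag{5.1}$$

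It has a unique solution $(d,y,s)$, because $H_x$ and $AH_x^{-1}A^T$ are positive definite. This is system (6.2) of [7] with $v=c+\mu g_x$; the direction computed there is $-\mu d$. Put

$$\lambda(x,\mu):=\|d\|_x=\|s/\mu+g_x\|_x^* .$$

As in [7], $x$ is called *$\beta$-close to $x(\mu)$* if $\lambda(x,\mu)\le\beta$. Here $x(\mu)$ stands for the minimizer of $c^Tx+\mu f(x)$ over $\mathcal A^\circ$, but only the inequality will be used.

If $A^Ty'+s'=c$, then $Ad=0$ gives $s'^Td=c^Td=s^Td$. So by (5.1),

$$(s'/\mu+g_x)^Td=(c/\mu+g_x)^Td=-\lambda(x,\mu)^2,\tag{5.2}$$

and therefore

$$\lambda(x,\mu)\le\|s'/\mu+g_x\|_x^* .\tag{5.3}$$

The next result contains Theorem 7.1 of [7], which is its last assertion for $\beta\le1/9$.

**Theorem 5.1** *Let $x\in\mathcal A^\circ$ and $\mu>0$, and let $s\in\mathbb R^n$ satisfy $\|s/\mu+g_x\|_x^*\le\beta<1$. Then*

$$x^Ts+\delta^*(-s)\le\mu\,\frac{(K+\beta)^2}{1-\beta}.$$

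*If $\beta<1/3$, the right-hand side is at most $\mu K^2/(1-3\beta)$.*

**Proof.** For every $w\in C$,

$$s^T(x-w)/\mu=g_x^T(w-x)-(s/\mu+g_x)^T(w-x)\le g_x^T(w-x)+\beta\|w-x\|_x ,$$

and Theorem 3.1 gives the first assertion. For the second, use $K+\beta\le K(1+\beta)$ and $(1+\beta)^2(1-3\beta)=1-\beta-5\beta^2-3\beta^3\le1-\beta$. $\square$

In particular, if $\lambda(x,\mu)\le1/9$, then the pair $(y,s)$ from (5.1) is dual feasible, and by (4.1)

$$c^Tx-z^*\le\operatorname{gap}(x,s)\le\tfrac32K^2\mu .\tag{5.4}$$

## 6 The Path-Following Algorithm

In our notation, the first method of [7] is as follows.

**Algorithm A**

**Step 0:** Take $\mu_0>0$ and $x_0\in\mathcal A^\circ$ with $\lambda(x_0,\mu_0)\le1/9$. Put $i:=0$ and

$$\alpha:=1-\frac{55}{64(9K+1)}=\frac{K+1/64}{K+1/9}.$$

**Step 1:** Solve (5.1) at $(x_i,\mu_i)$ for $(d_i,y_i,s_i)$.

**Step 2:** Put $x_{i+1}:=x_i+d_i$ and $\mu_{i+1}:=\alpha\mu_i$. Increase $i$ by one and return to Step 1.

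**Theorem 6.1** *For every $i\ge0$, the iterates of Algorithm A have the following properties:*

*(i) $x_i\in\mathcal A^\circ$, and $(y_i,s_i)$ is dual feasible;*

*(ii) $x_i$ is $\frac19$-close to $x(\mu_i)$;*

*(iii) $\operatorname{gap}(x_i,s_i)\le\frac32K^2\alpha^i\mu_0$.*

*Moreover, for any $M>0$ we have $c^Tx_i-z^*<e^{-M}$ as soon as*

$$i>12K\left(M+\log\left(\tfrac32K^2\mu_0\right)\right).\tag{6.1}$$

**Proof.** Suppose that $x_i\in\mathcal A^\circ$ and $\|d_i\|_{x_i}\le1/9$, as holds for $i=0$. By Proposition 2.1 and $Ad_i=0$, we have $x_{i+1}\in\mathcal A^\circ$. By (5.1), the vector $\xi:=s_i/\mu_i+g_{x_{i+1}}$ equals $g_{x_{i+1}}-g_{x_i}-H_{x_i}d_i$, so (2.5) gives $\|\xi\|^*_{x_{i+1}}\le1/64$. Now (5.3) with $s'=s_i$ yields

$$\alpha\,\lambda(x_{i+1},\mu_{i+1})\le\|\xi-(1-\alpha)g_{x_{i+1}}\|^*_{x_{i+1}}\le\frac1{64}+(1-\alpha)K=\frac\alpha9 .$$

By induction, $x_i\in\mathcal A^\circ$ and (ii) hold for all $i$. Dual feasibility and (iii) follow from (5.4).

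Finally, $K\ge1$ gives $1-\alpha\ge1/(12K)$. Hence $c^Tx_i-z^*\le\frac32K^2\mu_0e^{-i/(12K)}$, which is less than $e^{-M}$ under (6.1). $\square$

**Remark 6.1** This is Theorem 8.1 of [7], with the iteration count made explicit. The count is written there as $O(MK\log(\mu_0K))$, and (6.1) has this order when, say, $M\ge1$ and $\mu_0\ge2$. Some such convention is implicit in that expression, which is not positive for $\mu_0K\le1$. The count (6.1) is valid for all $M>0$ and $\mu_0>0$.

## 7 The Potential-Reduction Algorithm

The second method keeps a lower bound $z$ on $z^*$ and decreases the potential

$$\phi(x,z):=q\log(c^Tx-z)+f(x).$$

Its parameters $a\in(0,1)$, $\gamma$ and $q$ must satisfy

$$0<\gamma\le a/9-\omega(a),\qquad q\ge\tfrac32K^2+\gamma .\tag{7.1}$$

The power series of $\omega$ shows that $\omega(a)\le a^2/2+a^3/(3(1-a))$. So (7.1) covers every choice allowed by the analysis in [7], in particular $a=1/10$, $\gamma=1/200$ and $q=\frac32K^2+\gamma$.

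**Algorithm B**

**Step 0:** Take a minimizer $x_0$ of $f$ over $\mathcal A^\circ$, assumed given as in [7], and a bound $z_0\le z^*$. We suppose $z_0<c^Tx_0$, since otherwise $x_0$ is already optimal. Put $i:=0$.

**Step 1:** Put $\mu_i:=(c^Tx_i-z_i)/q$. Solve (5.1) at $(x_i,\mu_i)$ for $d_i$, and put $\lambda_i:=\|d_i\|_{x_i}$.

**Step 2:** If $\lambda_i\ge1/9$, put $x_{i+1}:=x_i+ad_i/\lambda_i$ and $z_{i+1}:=z_i$.

**Step 3:** If $\lambda_i<1/9$, put $x_{i+1}:=x_i$ and $z_{i+1}:=c^Tx_i-\frac32K^2\mu_i$.

**Step 4:** Increase $i$ by one and return to Step 1.

**Theorem 7.1** *Under (7.1), the iterates of Algorithm B satisfy $x_i\in\mathcal A^\circ$, $z_i\le z^*$ and $z_i<c^Tx_i$, and each iteration lowers $\phi$ by at least $\gamma$. Moreover, for any $M>0$,*

$$c^Tx_i-z^*\le e^{-M}(c^Tx_0-z_0)\qquad\text{whenever }\ i\ge qM/\gamma .$$

**Proof.** Suppose the first three assertions hold at iteration $i$.

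In Step 2, Proposition 2.1 shows that $x_i+td_i/\lambda_i\in\mathcal A^\circ$ for all $t\in[0,1)$. The affine function $t\mapsto c^T(x_i+td_i/\lambda_i)-z_i$ is thus nonnegative on $[0,1)$. It is positive at $0$, hence also at $a$. With $u:=ad_i/\lambda_i$, the inequality $\log(1+t)\le t$, together with (2.4) and (5.2), gives

$$\phi(x_{i+1},z_{i+1})-\phi(x_i,z_i)\le(c/\mu_i+g_{x_i})^Tu+\omega(a)=-a\lambda_i+\omega(a)\le-\gamma .$$

In Step 3, we have $z_{i+1}<c^Tx_{i+1}$ by definition and $z_{i+1}\le z^*$ by (5.4). The potential changes by

$$q\log\frac{3K^2}{2q}\le q\log\left(1-\frac\gamma q\right)\le-\gamma .$$

This completes the induction. Summing the decreases and using $f(x_i)\ge f(x_0)$, we obtain

$$c^Tx_i-z^*\le c^Tx_i-z_i\le e^{-\gamma i/q}(c^Tx_0-z_0).\qquad\square$$

**Remark 7.1** With the parameters of [7], the count is $\lceil(300K^2+1)M\rceil$, which gives the $O(MK^2)$ bound of their Theorem 9.2. Their formula (9.13) contains a further factor $\lceil\log(c^Tx_0-z_0)\rceil$. The proof above shows that this factor can be dropped, and it must be dropped when it is not positive.
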